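\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ex}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A lower bound for spectral gradient methods with prescribed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The spectral gradient methods of Dai, Huang and Liu take as stepsize a weighted mean of the two Barzilai-Borwein (BB) stepsizes. We prove that no sequence of weights fixed before the run, even one tuned to the condition number $\kappa$, improves the exponent of $\kappa$ in the worst-case complexity of steepest descent on quadratics. Given $\varepsilon\in(0,1)$, a sufficiently large $\kappa$, a horizon $K\geq\kappa$ and any weights in $[0,1]$, we construct a strictly convex quadratic in at most $2K$ variables, a starting point and a first stepsize such that $\|g_k\|\geq\kappa^{-\varepsilon}\exp(-k/\kappa^{1-\varepsilon})\|g_1\|$ for all $k\leq K$. Together with a known upper bound, this shows that the best worst-case $R$-factor of prescribed weights in Hilbert space is $1-\kappa^{-1+o(1)}$. If the weights are bounded away from zero, two variables already force an $R$-factor $1-O(1/\kappa)$.
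\end{abstract}

\section{Introduction}
Consider the quadratic problem
\begin{equation}\label{eqpro}
\min_{x\in\mathbb{R}^n}~~f(x)=\tfrac12x^TAx,
\end{equation}
where $A$ is symmetric and has been scaled so that its spectrum lies in $[1/\kappa,1]$. A gradient method computes $x_{k+1}=x_k-\alpha_kg_k$ with $g_k=Ax_k$. For \eqref{eqpro}, the long and short stepsizes of Barzilai and Borwein \cite{bb} are
\begin{equation*}
\alpha_k^{BB1}=\frac{g_{k-1}^Tg_{k-1}}{g_{k-1}^TAg_{k-1}},\qquad
\alpha_k^{BB2}=\frac{g_{k-1}^TAg_{k-1}}{g_{k-1}^TA^2g_{k-1}}.
\end{equation*}
Dai, Huang and Liu \cite{dhl} joined them in the family
\begin{equation}\label{bbc}
\alpha_k=\gamma_k\alpha_k^{BB1}+(1-\gamma_k)\alpha_k^{BB2},\qquad \gamma_k\in[0,1],\quad k\geq2,
\end{equation}
whose starting data are $x_1$ and a first stepsize $\alpha_1$. They showed that every member converges $R$-linearly, and $R$-superlinearly when $n=2$ under a condition on the starting data. They also asked how the weights $\gamma_k$ should be chosen. Besides adaptive cyclic rules, they tested constant and uniformly random weights, and they suggested alternating schemes as in \cite{dfproj} and more elaborate random schemes as in \cite{kal}. In all of these except the adaptive rules, the weights do not depend on the iterates. We call such weights \emph{prescribed}.

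The worst case of the two pure BB methods is now well understood. Their convergence and $R$-linear convergence go back to Raydan \cite{ray} and Dai and Liao \cite{dl}. Li and Sun \cite{ls} obtained the factor $1-1/\kappa$ for the long stepsize. Yang and Yuan \cite{yy} proved that the worst $R$-factor of either method is $(\kappa-1)/(\kappa+1)$, the same as for steepest descent, and that this remains true in Hilbert space. Li, Jiang and Hong \cite{ljh} found open sets of problems with $n\geq4$ on which the long stepsize is not superlinear. Much less is known when the weights vary. Azmi and Kunisch \cite{ak} proved $R$-linear convergence in Hilbert space under arbitrary switching between the two stepsizes. However, the slow trajectories in \cite{ls,yy} are fixed points of the normalized iteration, and a change of weight destroys them. To our knowledge, the best lower bound on the number of iterations that covers all weight sequences is the bound of order $\sqrt\kappa$ for general first-order methods \cite{ny}.

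There are reasons to hope for a speedup from prescribed weights. Prescribed \emph{stepsizes} reach the order $\sqrt\kappa$ on quadratics, whether they are taken from Chebyshev nodes \cite{young} or drawn at random \cite{kal}. They improve the exponent of $\kappa$ even for general strongly convex functions \cite{ap}. The lower bounds of \cite{mc,ly,jh} for stepsize schedules use nonquadratic functions and do not apply to \eqref{bbc}.

We show that prescribed weights give no polynomial speedup. For every $\varepsilon\in(0,1)$, all sufficiently large $\kappa$, every $K\geq\kappa$ and all $\gamma_2,\ldots,\gamma_K\in[0,1]$, there is an instance of \eqref{eqpro} on which
\begin{equation}\label{main}
\|g_k\|\geq\kappa^{-\varepsilon}\exp\left(-k/\kappa^{1-\varepsilon}\right)\|g_1\|>0,\qquad 1\leq k\leq K.
\end{equation}
Hence, in the worst case, a relative accuracy $\mathrm{tol}\leq\kappa^{-2\varepsilon}$ takes at least $\frac12\kappa^{1-\varepsilon}\log(1/\mathrm{tol})$ iterations. The instance consists of a matrix of order at most $2K$, a point $x_1$ and a stepsize $\alpha_1\in[1,\kappa]$, and it depends on the weights. For random weights the result therefore holds realization by realization. Rules that choose $\gamma_k$ from the iterates are not covered.

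Our proof generates the trajectory backward in time and adds eigenvalues as they are needed. It uses Akaike's view of a gradient as a measure on the spectrum \cite{aka}, and its logarithmic bookkeeping is in the spirit of Dai and Fletcher \cite{dfasy}. Building a problem to fit a desired history is familiar for Krylov methods \cite{scott,gps}, and fitting the instance to a given schedule is the strategy of \cite{mc}.

Section 2 deals with weights bounded away from zero, for which two dimensions suffice. Section 3 develops the backward construction. Section 4 proves \eqref{main} and shows that its exponent is sharp. Section 5 contains concluding remarks.

\section{Two-dimensional case}
Let $A=\mathrm{diag}\{1/\kappa,1\}$, $q_k=(g_k^{(1)}/g_k^{(2)})^2$ and $M_k=\log q_k$. It is shown in \cite[Section 3.1]{dhl} that, for $k\geq2$,
\begin{equation}\label{rec}
M_{k+1}=M_k-2M_{k-1}+2\log h_k(q_{k-1}),\quad
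h_k(q)=\frac{\kappa^2+(\gamma_k+(1-\gamma_k)\kappa)q}{\gamma_k\kappa^2+(1-\gamma_k)\kappa+q}.
\end{equation}
The instability of this recurrence causes the superlinear convergence in \cite{dhl}. Read backward, its linear part is stable, and this yields slow trajectories.

\begin{theorem}\label{th1}
Suppose that $\gamma_k\geq\underline\gamma>0$ for all $k$. Let $\Lambda=(2/\underline\gamma)^4$ and $\kappa>2\Lambda$. Then there exist $x_1\neq0$ and $\alpha_1\in(1,\kappa)$ such that
\begin{equation*}
\|g_k\|\geq(2\Lambda)^{-1/2}(1-2\Lambda/\kappa)^{k-1}\|g_1\|,\qquad k\geq1.
\end{equation*}
\end{theorem}
\begin{proof}
Let $a_0=1$, $a_1=1/2$ and $a_j=(a_{j-1}-a_{j-2})/2$. Solving this recurrence gives $|a_j|\leq\sqrt{8/7}\,2^{-j/2}$, so $\sum_j|a_j|<4$. For $q\leq\kappa$ we have $1\leq h_k(q)\leq2/\underline\gamma$. Hence the map
\begin{equation*}
(M_k)_{k\geq1}\mapsto\Big(\sum_{j\geq0}a_j\log h_{k+j+1}(e^{M_{k+j}})\Big)_{k\geq1}
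\end{equation*}
sends $[-\log\Lambda,\log\Lambda]^{\mathbb N}$ into itself. It is continuous in the product topology, so it has a fixed point by the Schauder-Tychonoff theorem. The fixed point satisfies \eqref{rec}.

Choose $g_1$ with $q_1=e^{M_1}$, and $\alpha_1\in(1,\kappa)$ with $(1-\alpha_1/\kappa)^2/(\alpha_1-1)^2=e^{M_2-M_1}$. Then $q_k=e^{M_k}$ for all $k$. We have $\alpha_1\leq1+\Lambda\leq2\Lambda$, and $\alpha_k\leq\alpha_k^{BB1}\leq1+q_{k-1}\leq2\Lambda$ for $k\geq2$. Since $\|g_1\|^2\leq2\Lambda(g_1^{(1)})^2$, the first component of $g_k$ gives the bound.
\end{proof}

Thus a speedup could only come from very small weights. The difficulty with them is the following. A long run of weights $\gamma_k=0$ damps the components that belong to large eigenvalues, so the next large weight tends to produce a very large step. To prevent this we shall place eigenvalues on many intermediate scales. Their components decay too, and must be restored by occasional large steps at times dictated by the weights.

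\section{Backward generation of trajectories}

\subsection{States and backward steps}
Fix $\varepsilon\in(0,1)$ and let $t_0=\varepsilon/4$. Choose an integer $J$ with $\tau:=(1-t_0)/J\leq10^{-6}t_0$, and put
\begin{equation*}
\eta=10^{-6}t_0\tau/J,\qquad \nu=10^{-6}\eta/J,\qquad t_j=t_0+j\tau,\qquad\lambda_j=\kappa^{-t_j}.
\end{equation*}
In particular $\lambda_J=1/\kappa$. We write $\ex{x}=\log x/\log\kappa$.

Let $N\geq1/\nu$ be an integer. The relation $a\lesssim a'$ means that $a\leq a'+C/N$ for large $\kappa$, with an absolute constant $C$, and $a\approx a'$ means $a\lesssim a'\lesssim a$. Only finitely many such constants occur, and we fix $N$ so large that all these errors are below $\nu/10$. The constants implied by $O$, $\Theta$ and $\asymp$ may depend on $\varepsilon$, $J$ and $N$. The symbol $o(1)$ refers to $\kappa\to\infty$, and $\kappa$ is always assumed large. All estimates are uniform in the weights and in $K$.

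A \emph{state} is a measure
\begin{equation*}
w=\sum_{j=1}^J\kappa^{z_j}\delta_{\lambda_j}+v,\qquad z_J=0,\quad z_j\leq0,
\end{equation*}
whose \emph{upper part} $v\geq0$ has finite support in $[\frac14,1-\kappa^{-3/N}]\cup\{1\}$. Its masses represent the squared components of a gradient, up to a common factor. Define
\begin{equation*}
m_s=\int\lambda^s\,dw,\qquad\cA_\gamma(w)=\gamma\frac{m_0}{m_1}+(1-\gamma)\frac{m_1}{m_2}.
\end{equation*}

A \emph{pair} at time $k$ consists of a state $w_k$ and a number $\theta_k=1/\alpha_k$. Given $(w_{k+1},\theta_{k+1})$, we call $\theta_{k+1}$ the \emph{target}. \emph{Step $k$} consists of finding $\theta_k\in(1/\kappa,1)$ outside the support of $w_{k+1}$, and $x\geq0$, such that
\begin{equation}\label{back}
w_k=D_{\theta_k}w_{k+1}+x\delta_{\theta_k},\qquad\cA_{\gamma_{k+1}}(w_k)=1/\theta_{k+1},
\end{equation}
where $D_\theta$ is multiplication by $(\theta-\lambda_J)^2/(\theta-\lambda)^2$. Then $w_{k+1}$ is proportional to $(1-\alpha_k\lambda)^2w_k$. Therefore a sequence of backward steps, read forward, is an exact trajectory of \eqref{bbc}. In forward time, step $k$ annihilates the added atom.

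For a state $w$, let
\begin{equation*}
\beta=\sum_{j=1}^J\lambda_j\kappa^{z_j},\qquad\beta_2=\sum_{j=1}^J\lambda_j^2\kappa^{z_j},\qquad b=\ex\beta\in[-1,0],\qquad\chi=\ex{\beta/\beta_2}.
\end{equation*}
The \emph{height} of a number $x>0$ is $\ex x-b$. We also put
\begin{equation*}
c_k=\ex{\max\{\gamma_k,1/\kappa\}},\qquad\ell_k=\max\{c_k-b,0\},\qquad
\ell_k(y)=\begin{cases}\ell_k,&y<\ell_k,\\0,&y\geq\ell_k.\end{cases}
\end{equation*}
Thus $c_k\in[-1,0]$, and $\gamma_k+\beta$ has height $\approx\ell_k$. The total mass of $v$ is denoted by $|v|$.

\begin{lemma}\label{lm1}
There is a constant $C_0$, depending only on $J$, with the following properties for every state $w$.

(i) Let $\theta\in[\frac14,1)$ and
\begin{equation*}
\Pi^+=\int(\lambda-\theta)_+\,dv,\qquad\Pi^-=\gamma_k+\beta+\int(\theta-\lambda)_+\,dv.
\end{equation*}
Then $\cA_{\gamma_k}(w)>1/\theta$ if $\Pi^-\geq C_0\Pi^+$, and $\cA_{\gamma_k}(w)<1/\theta$ if $\Pi^+\geq C_0\Pi^-$.

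(ii) Let $y\geq\nu/2$ satisfy either $y\leq\ell_k-\nu/2$ or $\ell_k+\nu/2\leq y\leq\chi-\nu/2$. Let $W^*$ be the number of height $\ell_k(y)-y$. Then $\cA_{\gamma_k}(w)>\kappa^y$ if $|v|\leq W^*/C_0$, and $\cA_{\gamma_k}(w)<\kappa^y$ if $|v|\geq C_0W^*$.
\end{lemma}
\begin{proof}
Write $\gamma=\gamma_k$ and $\rho=m_1/m_2\geq1$. We have
\begin{equation}\label{res}
m_1\big(\theta\cA_\gamma(w)-1\big)=\int(\theta-\lambda)\big(\gamma+(1-\gamma)\rho\lambda\big)\,dw.
\end{equation}
If $\rho\leq4$, then $\gamma+(1-\gamma)\rho\lambda\asymp\gamma+\lambda$. The positive and negative parts of the integral are then comparable to $\Pi^-$ and $\Pi^+$, respectively. If $\rho>4$, then $\cA_\gamma(w)\geq\rho>1/\theta$, and the inequality $\int(\theta-\lambda)\lambda\,dw>0$ gives $\Pi^+\leq4\Pi^-$. This proves (i).

For (ii), the relation $m_0/m_1\geq m_1/m_2\geq1$ implies
\begin{equation*}
\cA_\gamma(w)\asymp1+\frac{\gamma}{\beta+|v|}+\frac{\beta}{\beta_2+|v|}.
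\end{equation*}
In the first case $W^*=\gamma\kappa^{-y}$ and $\beta=o(W^*)$. In the second case $W^*=\beta\kappa^{-y}$, $\beta_2=o(W^*)$ and $\gamma/\beta=o(\kappa^y)$. The claim follows in both cases.
\end{proof}

We solve \eqref{back} in two ways. In a \emph{plain step}, $x=0$ and $\theta_k$ is found by the intermediate value theorem on an interval free of atoms. In an \emph{insertion}, we choose $\theta_k$ and solve for $x$. Since $\cA_{\gamma_{k+1}}(w_k)\to1/\theta_k$ as $x\to\infty$, Lemma \ref{lm1} gives three rules. In them, $\Pi^\pm$, $W^*$ and $v$ refer to the state $D_{\theta_k}w_{k+1}$, the weight $\gamma_{k+1}$ and the target $\theta_{k+1}$.
\begin{itemize}
\item If $\Pi^+=o(\Pi^-)$, we can insert above the target, and $x\asymp\Pi^-/(\theta_k-\theta_{k+1})$.
\item If $\Pi^-=o(\Pi^+)$, we can insert below the target, at $\theta_k\geq\frac14$, and $x\asymp\Pi^+/(\theta_{k+1}-\theta_k)$.
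\item If the target is $\kappa^{-y}$ with $y$ as in (ii) and $|v|=o(W^*)$, we can insert at $\theta_k\geq\frac14$, and $x\asymp W^*$.
\end{itemize}

An insertion must keep away from the many atoms inserted before it. For this purpose we measure $v$ by its \emph{bulk}
\begin{equation*}
[v]=\Big(\sum_\lambda v(\{\lambda\})^{1/4}\Big)^4.
\end{equation*}
Clearly $|v|\leq[v]$ and $[v+v']\leq16\max\{[v],[v']\}$.

\begin{lemma}\label{lm2}
For every finitely supported $v$ and every bounded interval $I$, the inequality $[(\theta-\lambda)^{-2}v]\leq81|I|^{-2}[v]$ holds for a set of $\theta\in I$ of positive measure.
\end{lemma}
\begin{proof}
The mean of $|\theta-\lambda|^{-1/2}$ over $\theta\in I$ is at most $2\sqrt2\,|I|^{-1/2}<3|I|^{-1/2}$. Multiply by $v(\{\lambda\})^{1/4}$ and sum over $\lambda$.
\end{proof}

The \emph{exponent} of a step is $y=\ex{\alpha_k}$. A step is \emph{small} if $\alpha_k\leq4$. All our other steps will have $\nu/2\leq y<1$ and $|y-t_j|\geq\nu/2$ for $1\leq j\leq J$. Such a \emph{large} step multiplies each atom of $v$ by $\Theta(\kappa^{-2y})$. For $1\leq j<J$, a step of either kind multiplies the mass at $\lambda_j$ by
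\begin{equation}\label{low}
1+\Theta(\lambda_j\alpha_k)\quad\text{if }y<t_j,\qquad\Theta\big(\kappa^{-2(y-t_j)}\big)\quad\text{if }y>t_j.
\end{equation}
If $y\leq\chi-\nu/2$, the atoms with $\lambda_j>\theta_k$ contribute at most $\beta_2/\theta_k=o(\beta)$ to $\beta$. Hence $O(N)$ such steps change $b$ by $o(1)$ and reduce $\chi$ by at most $o(1)$. During these steps we may keep the reference value $b$ for heights fixed.

\subsection{Two building blocks}
A pair $(w_m,\theta_m)$ is \emph{ready} if $\theta_m\in[0.8,0.9]$ and
\begin{equation}\label{ready}
v([\tfrac14,\tfrac34])\geq\kappa^{\nu/2}[v^+]>0,
\end{equation}
where $v^+$ is the restriction of $v$ to $(\theta_m,1]$. The first building block starts from a ready pair and makes the atom at $1$ dominant, with a mass of our choice.

\begin{lemma}\label{lm3}
Let $(w_m,\theta_m)$ be ready and $N\leq L\leq13N$. Suppose that $[v]$ has height at most $T$ and that $\ell_k\leq T$ for $m-L-1\leq k\leq m$. Let the atom at $1$ have height $p_0$, and let $p,u$ satisfy
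\begin{equation*}
p\geq p_0+\nu,\qquad T+p-p_0+\nu\leq u\leq5,\qquad e:=(u-p)/4\geq\nu.
\end{equation*}
Then $L+2$ small steps lead to a pair $(w,\theta)$ in which $\ex{1-\theta}\approx-e$, the atom at $1$ has height $\approx u+2e$, and the rest of the upper part has bulk of height $\lesssim u$.
\end{lemma}
\begin{proof}
Let $a_1$ be the height of $\gamma_m+\beta+\int(\theta_m-\lambda)_+dv$. For $2\leq j\leq L$, let $a_j$ be the height of
\begin{equation*}
H_j=\gamma_{m-j+1}+\beta+v([\tfrac14,\theta_m]).
\end{equation*}
These quantities are evaluated at $w_m$, and $0\leq a_j\lesssim T$. Put $\phi=(p-p_0)/(2L)$ and $F(s)=\max_j\{a_j+2s(L-j)\}$. Since
\begin{equation*}
F\big(\phi+\nu/(4L)\big)<u<F\big(3/(L-1)\big),
\end{equation*}
there is an $s$ between these two arguments with $F(s)=u$. Let $\sigma=\kappa^{-s}$. Then $\ex\sigma\approx0$ and $L\sigma=o(\kappa^{-\phi})$.

We make $L$ insertions, each above its target. The $j$th point is chosen in $1-\kappa^{-\phi}+[2j\sigma,(2j+1)\sigma]$ by Lemma \ref{lm2}, applied to the current masses of the atoms of $v^+$. After $j$ steps these atoms have bulk $O(\sigma^{-2j}[v^+])$, and no other atom contributes to $\Pi^+$. The atoms in $[\frac14,\theta_m]$ change only by bounded factors. Let $U_j$ be the total mass of the new atoms after $j$ steps.

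For $j=1,2$, condition \eqref{ready} gives $\Pi^+=o(\Pi^-)$. Moreover, $U_1$ has height $\approx a_1$ and $[v^+]=O(\kappa^{-\nu/2}U_1)$. For $j\geq3$, the first new atom contributes $\Theta(\sigma^{3-2j}U_1)$ to $\Pi^-$, so again $\Pi^+=o(\Pi^-)$. Thus all the insertions are possible. For $j\geq2$ we have $\Pi^-=\Theta(H_j)+O(\sigma^{-1}U_{j-1})$, whence
\begin{equation*}
U_j\asymp\sigma^{-2}U_{j-1}+\sigma^{-1}H_j.
\end{equation*}
It follows that $U_L$ has height $\approx F(s)=u$. As $a_L<u$, the same holds when the last new atom is left out. The atoms of $v^+$ now have bulk of height $\lesssim u-\nu/2$, and the atom at $1$ has height $\approx p_0+2L\phi=p$.

Two plain steps follow. A step $\theta=1-\kappa^{-d}$ with $d\geq\nu/2$ adds $\approx2d$ to the height of the atom at $1$ and $\approx0$ to every other height. In the first step, $\Pi^-$ has height $\approx u$. The atom at $1$ contributes height $\approx p+2d$ to $\Pi^+$, and the other atoms contribute height $\lesssim u-\nu/2$. By Lemma \ref{lm1}(i) there is a solution with $d\approx2e$, after which the atom at $1$ has height $\approx u$. In the second step, $\Pi^-$ and $\Pi^+$ have heights $\approx u$ and $\approx u+2d-2e$. Hence there is a solution with $d\approx e$, as required.
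\end{proof}

The second building block returns from a large step to a ready pair. We call $y$ \emph{generic at time $k$} if its distance from each of $0,t_1,\ldots,t_J,\ell_k,\ell_{k-1},\ell_{k-2}$ is at least $\nu$.

\begin{lemma}\label{lm4}
Let $(w_k,\theta_k)$ be a pair with $\ex{\alpha_k}\approx y_0>0$, in which $|v|$ and $[v]$ have height $\approx\omega_0$. Define
\begin{equation}\label{trop}
\omega_{j+1}=\ell_{k-j}(y_j)-y_j,\qquad y_{j+1}=(\omega_j-\omega_{j+1})/2,\qquad j=0,1.
\end{equation}
Suppose that $y_0,y_1,y_2$ are generic at time $k$, that $y_1>0$, and that
\begin{equation}\label{chi}
y_0\leq\max\{\ell_k,\chi\}-\nu,\qquad y_1,y_2\leq\chi-\nu.
\end{equation}
Suppose also that one of the following holds:
\begin{itemize}
\item[(a)] $\omega_1\leq\min\{\ell_{k-2},\ell_{k-3}\}-\nu$;
\item[(b)] $y_2\notin[0,\omega_1+\nu]$, and $v$ consists of two atoms in $[0.45,0.55]$ and a remainder whose bulk has height $\lesssim\omega_0-\nu$.
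\end{itemize}
Then we reach a ready pair at time $k-3$ or $k-4$ by a step of exponent $\approx y_1$, a step of exponent $\approx y_2$ if $y_2>0$, and two small steps. The height of the atom at $1$ decreases by $\approx\omega_0-\min\{\omega_1,\omega_2\}$, and the final bulk has height $\lesssim\max_{0\leq j\leq3}\ell_{k-j}$.
\end{lemma}
\begin{proof}
By \eqref{chi}, the steps under consideration change $b$ by $o(1)$, and Lemma \ref{lm1}(ii) applies to each positive $y_j$. At step $k-1$ the required mass $W^*$ has height $\approx\omega_1$, while a step of exponent $y$ brings $|v|$ to height $\approx\omega_0-2y$. So there is a plain step of exponent $\approx y_1$. If $y_2>0$, a plain step of exponent $\approx y_2$ follows in the same way. Now $|v|$ and $[v]$ have height $\approx\omega_*=\min\{\omega_1,\omega_2\}$.

At the next step $W^*$ has height $\gtrsim\omega_*+\nu$. Indeed, if $y_2<0$, this height is $\approx\omega_2\geq\omega_1+2\nu$. If $y_2>0$, it is $\approx\ell_{k-2}(y_2)-y_2$, and under either (a) or (b),
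\begin{equation*}
\ell_{k-2}(y_2)-y_2-\omega_2=\ell_{k-2}(y_2)+y_2-\omega_1\geq\max\{\ell_{k-2},y_2\}-\omega_1\geq\nu.
\end{equation*}

We insert first in $[0.7,0.75]$ and then in $[0.8,0.9]$. Both points are chosen by Lemma \ref{lm2}, applied to all the old upper atoms in case (a) and to the remainder in case (b). The first insertion is possible by the preceding paragraph, and its atom has height $\gtrsim\omega_*+\nu$. For the second we need $\Pi^+=o(\Pi^-)$. In case (a) this is ensured by the term $\gamma+\beta$ of $\Pi^-$, whose height is $\approx\ell_{k-2}$ or $\approx\ell_{k-3}$. In case (b) it is ensured by the two atoms in $[0.45,0.55]$.

The first inserted atom gives \eqref{ready}. Finally, $\omega_*$ and the heights of both inserted atoms are $\lesssim\max_{0\leq j\leq3}\ell_{k-j}$.
\end{proof}

\section{$n$-dimensional case}
Let $K\geq\kappa$ and $\gamma_2,\ldots,\gamma_K$ be given. Set $\gamma_k=1$ for all other integers $k$, and consider the times from $-\lceil\kappa^{\tau/2}\rceil$ to $K+10N$.

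Call a time $k$ \emph{admissible} if $c_{k+1}\leq c_k+\eta$. Walking forward from any time $m$, we meet within $1/\eta$ steps an admissible $k$ with $c_k\geq c_m$. Go through the admissible times in order of nonincreasing $c_k$, and keep each one whose distance from those already kept is at least $5N$. This gives times $k_1<\cdots<k_{R+1}$ such that
\begin{equation}\label{anchor}
\text{every time $m$ in the range is within $6N$ of some $k_s$ with $c_{k_s}\geq c_m$.}
\end{equation}
In particular $5N\leq k_{r+1}-k_r\leq13N$.

\emph{Round $r$} will lead from a ready pair at time $k_{r+1}-3$ or $k_{r+1}-4$ to a ready pair at time $k_r-3$ or $k_r-4$. The rounds are executed in the sequence $r=R,R-1,\ldots,1$.

\subsection{One round}
Each round has an \emph{order} $i\in\{0,\ldots,J-1\}$ and one of three types. Its main step is $\alpha_{k_r}\asymp\kappa^Y$, where $Y$ lies in the following interval:
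\begin{center}
\begin{tabular}{lll}
\emph{idle}:&$[t_i-\tau/2,\ t_i-\tau/2+\eta]$,&always permitted;\\
\emph{raising}:&$[t_i-201\eta,\ t_i-200\eta]$,&permitted if $i\geq1$;\\
\emph{lowering}:&$[t_i+\eta,\ t_i+2\eta]$,&permitted if $i\geq1$ and $z_i\leq c_{k_r}-200\eta$.
\end{tabular}
\end{center}
The names describe the effect on $z_i$ in backward time. The point of the next result is that the numbers $\ell_k$ may exceed $t_{i+1}$, although no step has an exponent much above $t_i$.

\begin{proposition}\label{pro1}
Let $0\leq i<J$ and $T=1.001t_i$. Suppose that a ready pair at time $m\in\{k_{r+1}-4,k_{r+1}-3\}$ satisfies the following conditions:
\begin{itemize}
\item[(H1)] $[v]$ has height at most $T$, and the atom at $1$ has height in $[-T,0]$;
\item[(H2)] $z_j\leq-3$ for $1\leq j<i$, and $z_j\leq-\eta$ for $1\leq j<J$;
\item[(H3)] $\ell_k\leq t_i+2\tau$ for $k_r-4\leq k\leq m$.
\end{itemize}
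Then a round of order $i$ and of any permitted type exists, for some $Y$ in the corresponding interval. It contains at most six large steps, its stepsizes sum to at most $\kappa^{Y+102\eta}$, and $|v|\leq\kappa^{4t_i}$ throughout. Its final pair satisfies (H1) for every order $i'\geq i-1$.
\end{proposition}
\begin{proof}
By (H2) and $\beta\geq1/\kappa$, we have $\chi\gtrsim t_i$. By \eqref{low}, this remains true during the round.

\medskip\noindent
\emph{Stage 1: an auxiliary large step.} This stage brings the height of the atom at $1$ above $-0.9T$, which Stage 3 will need. Start at the midpoint of $[k_r,m]$, and move by at most three units as long as this reduces $c$ by more than $\eta$. We stop at a time $q$, within $N$ of the midpoint, such that
\begin{equation}\label{locmin}
\ell_q\leq\ell_s+\eta\qquad\text{for }|s-q|\leq3.
\end{equation}
Use Lemma \ref{lm3} to reach time $q+1$, with $p=p_0+\nu$ and with some $u\in[1.01T,1.02T]$ to be specified. Then $e\in[0.25T,0.505T]$.

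If step $q$ has exponent $y$, then $\Pi^+$ has height $\approx u+e-2y$. The quantity $\Pi^-$ is the sum of a term of height $\approx\ell_{q+1}$ and a term of height $\lesssim u-2y$. Put
\begin{equation*}
y_0=(u+e-\ell_{q+1})/2\in[0.13T,0.77T],\qquad\omega_0=\ell_{q+1}+e.
\end{equation*}
If $y_0$ is generic, Lemma \ref{lm1}(i) yields a plain step of exponent $\approx y_0$. After it, the atom at $1$ still dominates the bulk and has height $\approx\omega_0$. Define $\omega_1,\omega_2,y_1,y_2$ by \eqref{trop} at time $q$. From \eqref{locmin} we get
\begin{equation*}
0<\frac{e+y_0-\eta}2\leq y_1\leq\frac{u+3e+\ell_{q+1}}4\leq0.884T,
\end{equation*}
and
\begin{equation*}
y_2=\frac{\omega_0-y_1-\ell_{q-1}(y_1)}2\leq0.76T.
\end{equation*}
Thus \eqref{chi} holds. Condition (a) of Lemma \ref{lm4} follows from \eqref{locmin} and $\omega_1\leq\ell_q-0.13T$.

As functions of $u$, the numbers $y_0,y_1,y_2$ take at most one, two and four affine forms, with slopes $5/8$, $7/16$ and $-3/32$. They are therefore generic outside a set of measure at most $160(J+4)\nu<0.01T$, and we take $u$ outside this set. Lemma \ref{lm4} now gives a ready pair at time $q-3$ or $q-4$. Its bulk has height at most $T$, and its atom at $1$ has height
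\begin{equation}\label{p1}
p_1\in[-0.89T,0.88T].
\end{equation}

\medskip\noindent
\emph{Stage 2: parameters of the main step.} Write $k=k_r$. By \eqref{low}, a step of exponent $Y$ changes $b$ into a value $\approx b'$, where
\begin{equation*}
b'=\max_j\{z_j-t_j-2(Y-t_j)_+\},\qquad b-4\eta\lesssim b'\lesssim b.
\end{equation*}
Let $\ell'_s$ and $\ell'_s(y)$ be defined with $b'$ in place of $b$. Then $\ell'_s\leq t_i+3\tau$ at the times in (H3). As a function of $Y$, each difference $Y-\ell'_s$ takes at most three affine forms, with slopes $\pm1$. So we can fix $Y$ in its interval to be generic at time $k$ with respect to $\ell'$.

For a parameter $d$, put $y_0=Y$ and $\omega_0=\ell'_{k+1}+d$, and define $\omega_1,\omega_2,y_1,y_2$ anew by \eqref{trop} with $\ell'$. There are two cases.

(i) $\ell'_k>Y$. We take $d\in[100\tau,200\tau]$. Then $0<\omega_1\leq4\tau$, $y_1>0$ and $y_1,y_2\leq0.51T$. Hence \eqref{chi} will hold after the main step.

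(ii) $\ell'_k<Y$. We take $d\in[100\eta,200\eta]$. Then $\omega_1=-Y$. As $k$ is admissible, $\ell'_{k+1}<Y+\eta$, so $0<y_1\leq Y+101\eta$ and $y_2\leq51\eta$. For \eqref{chi} it suffices that $\chi\gtrsim Y+200\eta$ after the main step. For idle and raising rounds this follows from $\chi\gtrsim t_i$. In a lowering round, the main step brings the exponent of $\lambda_i^2\kappa^{z_i}$ to a value
\begin{equation*}
\approx z_i-2Y\leq c_k-200\eta-2Y<b'-Y-200\eta.
\end{equation*}
The other terms of $\beta_2$ then sum to $O(\lambda_{i+1}\beta)$, and the claim follows.

In both cases, $y_1$ is affine in $d$ with slope $1/2$, and $y_2$ takes at most two affine forms with slope $1/4$. Genericity excludes a set of $d$ of measure at most $24(J+4)\nu$. The condition $y_2\notin[0,\omega_1+\nu]$ excludes measure at most $40\tau$ in case (i), and nothing in case (ii). We fix $d$ outside these sets.

\medskip\noindent
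\emph{Stage 3: the main step.} Let
\begin{equation*}
\Omega=2Y+\ell'_{k+1}-d+b'-b\in[1.99T,3T].
\end{equation*}
By \eqref{p1}, the number $e=(1.01T-p_1)/4$ lies in $[0.03T,0.475T]$, so $s:=\Omega-1.01T-2e\geq0.03T$. Use Lemma \ref{lm3} with $p=p_1+s$ and $u=1.01T+s$ to reach time $k+4$. The atom at $1$ then has height $\approx\Omega$, and the rest of $v$ has bulk of height $\lesssim u=\Omega-2e$.

Steps $k+3$ and $k+2$ are insertions below the target, at a point of $[0.6,0.65]$ and at a point $\mu\in[0.5,0.55]$. They are chosen by Lemma \ref{lm2}, applied to the upper atoms other than $1$. Both are possible, since $\Pi^-$ has height $\lesssim u$, while $\Pi^+$ has height $\approx\Omega-e$ and $\approx\Omega$, respectively. In $w_{k+2}$, the mass $M$ at $\mu$ and the mass at $1$ have height $\approx\Omega$. The other upper atoms have bulk of height $\lesssim\Omega-e$.

Steps $k+1$ and $k$ have to be chosen together. With $\gamma=\gamma_{k+1}$ and the exponents $z_j$ of $w_{k+2}$, define
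\begin{equation*}
H(\theta)=\sum_{j\geq\max\{i,1\}}\frac{(\gamma\mu+(1-\gamma)\lambda_j)\kappa^{z_j}}{(\theta-\lambda_j)^2},\qquad\theta\in I=[\kappa^{-Y},2\kappa^{-Y}].
\end{equation*}
On $I$ we have $\ex H\approx2Y+b'+\ell'_{k+1}$. Every term satisfies $0<|\theta-\lambda_j|\leq2\kappa^{2\eta-Y}$, so $H''\geq\frac32\kappa^{2Y-4\eta}H$. Consequently
\begin{equation*}
\max_IH-\min_IH\geq\frac{|I|^2}8\min_IH''\geq\frac{\kappa^{-4\eta}}6\min_IH.
\end{equation*}
Consider the numbers $\sigma$ such that
\begin{equation}\label{sigma}
1+\frac{\kappa^{-4\eta}}{18}\leq\frac{M/\sigma}{\min_IH}\leq1+\frac{\kappa^{-4\eta}}9.
\end{equation}
They satisfy $\ex\sigma\approx-d$ and form an interval of relative length $\Theta(\kappa^{-4\eta})$. Choose $\sigma$ in it, and $\theta_{k+1}=\mu-\sigma$, by Lemma \ref{lm2}, applied to the upper atoms other than $\mu$ and $1$. Their bulk then has height
\begin{equation*}
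\lesssim\Omega-e+2d+8\eta<\Omega-\tau.
\end{equation*}
The atom at the target $\mu$ contributes to neither of $\Pi^\pm$. Thus $\Pi^+$ has height $\approx\Omega$, $\Pi^-=o(\Pi^+)$, and we can insert at $\theta_{k+1}$. In $w_{k+1}$, the atoms at $\mu$ and $\theta_{k+1}$ have heights $\approx\Omega+2d$ and $\approx\Omega+d$. The remainder of $v$ is dominated by the atom at $1$ and has bulk of height $\approx\Omega$.

We now evaluate \eqref{res} for the state $D_\theta w_{k+1}$, $\theta\in I$, and the target $\theta_{k+1}$. Put $\Delta=\kappa^{-50\eta}$ and recall that $d\geq100\eta$. The mass at $\mu$ is
\begin{equation*}
W=(1+O(\Delta))(\theta-\lambda_J)^2M/\sigma^2,\qquad\ex W\approx b'+\ell'_{k+1}+d.
\end{equation*}
All other atoms together contribute $O(\Delta W)$ to $m_1$ and $m_2$, so $\rho=(1+O(\Delta))/\mu$. The atom at $\theta_{k+1}$ contributes nothing to \eqref{res}, and the remainder of $v$ contributes $O(\Delta\sigma W)$. Hence the upper part contributes $-(1+O(\Delta))\sigma W$. The atoms $\lambda_j$ contribute $(1+O(\Delta))(\theta-\lambda_J)^2H(\theta)$, where those with $j<i$ are absorbed in the error by (H2). Therefore \eqref{res} has the sign of
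\begin{equation*}
H(\theta)-(1+O(\Delta))M/\sigma.
\end{equation*}
By \eqref{sigma}, this is negative at a minimizer of $H$ and positive at a maximizer. So there is a plain step $\theta_k\in I$.

\medskip\noindent
\emph{Stage 4: return to a ready pair.} Measure heights from $b'$. The pair at time $k$ satisfies the hypotheses of Lemma \ref{lm4} with condition (b), and its atom at $1$ has height $\approx\omega_0-2d$. We obtain a ready pair whose bulk has height $\lesssim t_i+3\tau$. Its atom at $1$ has height $\approx\min\{\omega_1,\omega_2\}-2d$. Since $\omega_2\geq-y_1$, this lies in $[-t_i-\tau,-\tau]$ in both cases (i) and (ii). As $1.001(t_i-\tau)>t_i+4\tau$, condition (H1) holds for all orders $i'\geq i-1$.

The round has $O(N)$ steps. At most six are large, and their exponents are $\lesssim Y+101\eta$. The height of $|v|$ is always $\lesssim3T+2d<4t_i$, and $b\leq0$. This proves the remaining assertions.
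\end{proof}

The hypotheses and conclusions of Proposition \ref{pro1} are exact inequalities, so the errors hidden in $\approx$ do not accumulate from round to round. By \eqref{low}, a round of order $i$ acts on $z_1,\ldots,z_{J-1}$ as follows.
\begin{itemize}
\item[(E1)] For $j<i$, it decreases $z_j$, by at most $13$.
\item[(E2)] For $j>i$, it increases $z_j$, by at most $\kappa^{t_i-t_j+104\eta}$.
\item[(E3)] An idle round increases $z_i$, by at most $\kappa^{-\tau/3}$. A raising round increases $z_i$ by an amount in $[\kappa^{-202\eta},\kappa^{-98\eta}]$. A lowering round decreases $z_i$ by an amount in $[3\eta/2,1]$.
\end{itemize}

\subsection{Selecting the rounds}
We must keep (H2) and (H3) valid while using high orders rarely. For $0\leq i\leq J$, let
\begin{equation*}
B_i=\lceil\kappa^{(1-t_0)i\tau}\rceil,\qquad Q_i=\lceil\kappa^{300(J-i)\eta}\rceil.
\end{equation*}
Note that $Q_i\kappa^{104\eta}\leq\kappa^{t_0\tau/100}$.

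The orders are assigned in advance, for $i=J-1,\ldots,1$ in turn. Cut each maximal interval of rounds that have no order yet, from its left end, into \emph{$i$-blocks} of $B_i$ rounds. The last block may be shorter. Scan each $i$-block in the direction of increasing $r$, starting with $\zeta=-3$. Whenever $\zeta+202\eta\leq c_{k_r}$, \emph{mark} round $r$ and increase $\zeta$ by $\eta$. Let $\zeta_i(r)$ be the value of $\zeta$ after $r$ has been scanned. Then
\begin{equation}\label{mark}
\zeta_i(r)\leq c_{k_r}-201\eta\ \ \text{if $r$ is marked},\qquad\zeta_i(r)>c_{k_r}-202\eta\ \ \text{otherwise}.
\end{equation}
The first round of the block is marked, there are at most $3/\eta$ marks, and $-3\leq\zeta_i\leq-201\eta$. Give order $i$ to every round of the block that is within $Q_i$ of a marked round or of the last round. The rounds that remain after $i=1$ get order $0$.

Each $(i+1)$-block leaves $O(1)$ intervals to be cut into $i$-blocks. By downward induction, any $S$ consecutive rounds meet $O(1+S/B_i)$ of the $i$-blocks. Hence
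\begin{equation}\label{count}
\text{any $S$ consecutive rounds include }O\big(Q_i(1+S/B_i)\big)\text{ rounds of order $i$.}
\end{equation}
This is also true for $i=0$, because $B_0=1$.

The types are chosen during the execution. A round $r$ of order $i\geq1$ is lowering if it is marked. If it is not marked, it is raising when $z_i<\zeta_i(r)$ and idle otherwise. Rounds of order $0$ are idle. We start at time $k_{R+1}-3>K$ from the pair
\begin{equation*}
z_1=\cdots=z_{J-1}=-3,\qquad v=\beta(\delta_{1/2}+\kappa^{-\nu}\delta_1),\qquad\theta=0.8,
\end{equation*}
which is ready and satisfies (H1).

\begin{proposition}\label{pro2}
All the rounds $R,\ldots,1$ can be executed in this way.
\end{proposition}
\begin{proof}
We prove by induction along the execution that, at the start of round $r$, the following statements hold for $1\leq i<J$.
\begin{itemize}
\item[(A)] If $r$ has order above $i$, or is the last round of an $i$-block, then $z_i\leq-3$. If $r$ lies in an $i$-block, then $z_i\leq\zeta_i(r)+\eta/2$.
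\item[(B)] If $r$ has order below $i$, then $z_i\geq\zeta_i(r)$.
\end{itemize}

For (A), consider an $i$-block. It is entered at its last round, with $z_i\leq-3$. By (E2), (E3) and \eqref{count}, its idle rounds of order $i$ and all its rounds of lower order increase $z_i$ in total by at most
\begin{equation*}
O(Q_i\kappa^{-\tau/3})+\sum_{j<i}O(Q_jB_i/B_j)\,\kappa^{t_j-t_i+104\eta}=O(\kappa^{-t_0\tau/2}).
\end{equation*}
A raising round starts below $\zeta_i$ and adds $o(1)$. Across a marked round, $\zeta_i$ drops by $\eta$ and $z_i$ drops by at least $3\eta/2$. Thus $z_i\leq\zeta_i+o(1)$ throughout the block. The first round of the block is executed last, is marked, and has $\zeta_i=-3+\eta$. So the block is left with $z_i\leq-3$. Rounds of higher order only decrease $z_i$. This proves (A).

For (B), let $r'>r$ be the nearest round of the same $i$-block that is marked or last. Then $r'-r>Q_i$, and the rounds $r'-1,\ldots,r'-Q_i$ are unmarked and have order $i$. From round $r'-1$ to round $r$, the value $\zeta_i$ is constant and $z_i$ does not decrease.

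We claim that $z_i\geq-O(Q_{i+1})$ at the start of round $r'-1$. We have $z_i\geq-3$ initially and, by induction, after each round of order below $i$. By \eqref{count}, an interval of rounds of order at least $i$ has length less than $B_i$. Such an interval contains $O(Q_{i+1})$ rounds of order above $i$ and $O(1)$ lowering rounds of order $i$. The claim now follows from (E1) and (E3). Since $Q_{i+1}=o(Q_i\kappa^{-202\eta})$, the $Q_i$ rounds after $r'$ bring $z_i$ up to $\zeta_i(r)$. This proves (B).

It remains to check the hypotheses of Proposition \ref{pro1} for a round $r$ of order $i$. Statement (A) gives (H2). Together with \eqref{mark}, it shows that a marked round may be lowering.

If round $r+1$ has order $j>i$, then either $j=1$, or $r$ is the last round of a $(j-1)$-block. In both cases $i=j-1$. So the order never drops by more than one, and (H1) is inherited from the preceding round.

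For $i=J-1$, condition (H3) follows from $\ell_k\leq1$. For $i<J-1$, the rounds $s$ with $|s-r|\leq2$ are unmarked rounds of one $(i+1)$-block. By \eqref{mark} and (B), they satisfy
\begin{equation*}
c_{k_s}<z_{i+1}+202\eta\leq b+t_{i+1}+202\eta\leq b+t_i+2\tau.
\end{equation*}
By \eqref{anchor}, every $c_k$ with $k_r-4\leq k\leq k_{r+1}$ is at most one of these $c_{k_s}$. This gives (H3) and completes the induction.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{th2}
For every $\varepsilon\in(0,1)$ there is a $\kappa_0$ with the following property. Let $\kappa\geq\kappa_0$, let $K\geq\kappa$ be an integer, and let $\gamma_2,\ldots,\gamma_K\in[0,1]$. Then there exist a diagonal matrix $A$ of order $n\leq2K$ with extreme eigenvalues $1/\kappa$ and $1$, a point $x_1$ and a stepsize $\alpha_1\in[1,\kappa]$ for which the method \eqref{bbc} satisfies \eqref{main}.
\end{theorem}
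\begin{proof}
Execute all the rounds. Let the eigenvalues of $A$ be the atoms of $w_1$, let the squared components of $g_1$ be their masses, and let $\alpha_1=1/\theta_1$. Each step adds at most one atom, so $n\leq2K$. By \eqref{back}, the method \eqref{bbc} produces $\alpha_k=1/\theta_k$ for all $k\leq K$.

We first show that the round $r_0$ containing step $1$ has order $0$. We have $r_0\asymp\kappa^{\tau/2}$, so $Q_0=o(r_0)$ and $r_0=o(B_1)$. We claim that for each $1\leq i<J$ there is an $i$-block of full length that starts at a round $O(Q_{i+1})$. For $i=J-1$ this holds because $K\geq\kappa$. Given such a block, we have $c_{k_r}=0$ in its first $\lceil3/\eta\rceil$ rounds, so all its marks lie there. It therefore leaves an interval of length $B_i-O(Q_i)$ starting at a round $O(Q_i)$. For $i>1$ this proves the claim for $i-1$. For $i=1$ the interval has order $0$ and contains $r_0$.

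Let $g^{(1)}$ denote the component that belongs to the eigenvalue $1/\kappa$. Then $|g_1^{(1)}|=1$, and Proposition \ref{pro1} for round $r_0$ gives $\|g_1\|^2\leq J+\kappa^{4t_0}$.

The steps $1,\ldots,k-1$ belong to at most $k$ consecutive rounds. Use \eqref{count} and Proposition \ref{pro1}, together with $t_i\leq1-\tau$ and $\kappa^{t_i}/B_i\leq\kappa^{2t_0}$ for $i<J$. This gives
\begin{equation*}
\sum_{j<k}\alpha_j\leq\sum_{i=0}^{J-1}O\big(Q_i(1+k/B_i)\big)\kappa^{t_i+104\eta}\leq\kappa^{1-\tau/2}+k\kappa^{3t_0}.
\end{equation*}
Every stepsize is at most $\kappa/2$. Hence
\begin{equation*}
\|g_k\|\geq|g_k^{(1)}|=\prod_{j<k}\Big(1-\frac{\alpha_j}\kappa\Big)\geq\frac12\exp\big(-2k\kappa^{3t_0-1}\big).
\end{equation*}
Since $\varepsilon=4t_0$, the bound \eqref{main} follows for large $\kappa$.
\end{proof}

The dimension in Theorem \ref{th2} grows with $K$, so its asymptotic form belongs in Hilbert space. For an infinite sequence $\gamma=(\gamma_k)$ in $[0,1]$, define
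\begin{equation*}
\varrho(\gamma,\kappa)=\sup\ \limsup_{k\to\infty}\|g_k\|^{1/k}.
\end{equation*}
The supremum is over all self-adjoint operators $A$ on real Hilbert spaces with spectrum in $[1/\kappa,1]$, all $x_1$ and all $\alpha_1\in[1,\kappa]$. Gradients are set to zero after finite termination.

\begin{theorem}\label{th3}
For every $\varepsilon\in(0,1)$ and all sufficiently large $\kappa$,
\begin{equation*}
1-\kappa^{\varepsilon-1}\leq\inf_\gamma\varrho(\gamma,\kappa)\leq\frac{\kappa-1}{\kappa+1}.
\end{equation*}
\end{theorem}
\begin{proof}
Yang and Yuan \cite{yy} proved that, for the long BB stepsize, any positive first stepsize and any such operator, $\limsup_k\|g_k\|^{1/k}\leq(\kappa-1)/(\kappa+1)$. This is the upper bound.

For the lower bound, fix $\gamma$ and take the instance of Theorem \ref{th2} for each $K$, scaled so that $\|g_1\|=1$. Along a subsequence, the first stepsizes converge and the spectral measures of $g_1$ converge weakly to a probability measure $w$ on $[1/\kappa,1]$. Let $A$ be multiplication by $\lambda$ on $L^2(w)$, let $g_1=1$, and use the limiting first stepsize.

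The map $\cA_{\gamma_k}$ is weakly continuous at every nonzero measure. For fixed $k$, the bound \eqref{main} keeps the total masses away from zero. By induction on $k$, the stepsizes and the spectral measures of $g_k$ converge to those of the limiting problem. That problem therefore satisfies \eqref{main} for all $k$. Hence $\varrho(\gamma,\kappa)\geq\exp(-\kappa^{\varepsilon-1})\geq1-\kappa^{\varepsilon-1}$.
\end{proof}

\section{Conclusions}
We have determined, up to a factor $\kappa^{o(1)}$, how far the worst-case linear rate of the family \eqref{bbc} can be improved by prescribing the weights when the dimension is unrestricted. The exponent of $\kappa$ stays equal to one, whereas prescribed stepsizes reduce it to one half. Thus a deterministic rule in this family with a polynomially better guarantee, uniform over all dimensions and starting data, must take more from the problem than its condition number.

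Some questions are not settled here. Theorem \ref{th2} leaves room for subpolynomial gains when the weights approach zero, and the threshold $\kappa_0$ given by the proof is far beyond practical sizes. The first stepsize is part of our instance and is in general not the exact line search step. Finally, for random weights the instance depends on the realization, and it would be interesting to know the expected complexity on a problem that is fixed before the weights are drawn.

\end{document}
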